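# The Price of Time-Shift Robustness in Probabilistic Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoon, Park, Ryu and Wang (2022) certify probabilistic forecasters against additive perturbations and against time shifts with noisy observations. Their time-shift bound grows exponentially with the horizon $\tau$. We ask how far any method can improve it, if its one-step forecast stays uniformly close to that of a base model and its certificates hold at every history, for one appended observation. For a continuous one-lag model on $[0,1]$, we find the exact trade-off in the limit of small one-step error. A one-step additive constant $e^{\alpha\tau}$ and a time-shift constant $e^{\beta\tau}$, with $\alpha,\beta\ge0$, are jointly attainable up to factors $e^{o(\tau)}$ if and only if $\alpha+\beta$ is at least the topological entropy of the model's mean map. The frontier is attained by a forecaster that encodes its internal state in its own predictions. When the entropy is positive and finite and the one-step additive constant is bounded, the best tolerance at radius $\eta$ over an unlimited horizon has order $1/\log(1/\eta)$. For $L$-Lipschitz models with arbitrary memory, the worst-case exponent is exactly $\frac12\log(1+L^2)$. Finally, we construct a seasonal model that forces exponential constants although all its trajectories settle in finite time.

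## 1 INTRODUCTION

Forecasts that drive inventory or capacity decisions are reissued whenever a new observation arrives. Their users want two kinds of stability. A small corruption of the history should barely change the forecast. Also, an observation close to what was predicted should cause only a small revision of the later predictions.

Yoon et al. (2022), henceforth YPRW, formalized both requirements in Wasserstein distance. Their Corollary 4 certifies randomized smoothing against additive perturbations, with a constant independent of the horizon. Their Corollary 5 certifies *future smoothing* against time shifts, but its proof loses a constant factor at every forecast step. It is natural to ask whether a better analysis, or a different algorithm, removes this loss.

**Contributions.** We show that the loss comes from a conflict between the two requirements. Our lower bounds apply to every forecaster that is uniformly close to the base model one step ahead. The forecaster may use the whole history and may produce its later predictions in any way.

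- For one-lag models, the additive and time-shift exponents must sum to at least the topological entropy of the mean map, and every split is attainable (Theorem 1 and Corollary 2).
- For the same models, we find the optimal $\varepsilon$–$\eta$ guarantee over an unlimited horizon. Its leading constant is exact when the mean map is mixing with finite entropy (Theorem 5).
- For Lipschitz models with arbitrary memory, we find the worst-case exponent. For outputs in $[0,1]$ and noise level $\sigma\ge1$, the worst-case exponent of future smoothing is $\Theta(\sigma^{-2})$, and no method can improve its order (Theorem 6).
- With longer memory and a seasonal rule, exponential growth can be forced without chaos (Theorem 7).

### 1.1 Related Work

**Certified and stable forecasting.** Randomized smoothing (Cohen et al., 2019) has been extended to multivariate forecasting (Liu et al., 2023) and refined for regression (Zhang and Frank, 2026). These certificates concern additive perturbations. Forecast revisions have been reduced empirically, through training losses (Van Belle et al., 2023) and by interpolating successive forecasts (Godahewa et al., 2023). We know of no earlier lower bound for time-shift certificates.

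**Error growth in autoregressive models.** Exponential upper bounds for iterated Lipschitz models are standard (Asadi et al., 2018). Gradients are known to explode when a model is itself chaotic (Mikhaeil et al., 2022) or matches the Jacobian of a chaotic system (Vilimelis Aceituno et al., 2025). We assume nothing about derivatives or about the forecaster's architecture. Indeed, part of the frontier consists of forecasters with subexponential time-shift constants on chaotic models.

**Interval dynamics.** We use the horseshoe theorem of Misiurewicz (1979), the entropy formula of Misiurewicz and Szlenk (1980), and a change of coordinates of Bobok and Roth (2016). Counting the oscillations of iterates also underlies depth separations for neural networks (Chatziafratis et al., 2020; Bu et al., 2020). Theorem 7 adapts the classical degree-two map of zero entropy (Shub, 1974).

**Feedback coding and control.** Our algorithm borrows the idea of transmitting a repeatedly magnified error from Schalkwijk and Kailath (1966) and from zooming quantizers (Brockett and Liberzon, 2000). The trade-off resembles Bode-type limitations (Seron et al., 1997) and entropy bounds on data rates (Nair et al., 2004). Our setting, however, has no imposed channel and no linearity.

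## 2 PRELIMINARIES

A *history* is a vector $x=(x_1,\dots,x_t)\in\mathbb R^t$ with $t\ge1$, and $(x;y)$ denotes $x$ with $y$ appended. A fixed prefix may precede all histories. A *forecaster* assigns to each history $x$ and each $j\ge1$ a law $\mu_j(x)$ on $\mathbb R$ with finite mean $m_j(x)$. We write $m=m_1$ and often use the inequality $|\text{mean}(\mu)-\text{mean}(\mu')|\le W_1(\mu,\mu')$.

A *base model* $f$ assigns to each history a one-step law $f(x)$ on $I=[0,1]$. As in YPRW, the rule may depend on $t$. A forecaster is **$\delta$-faithful** to $f$ if
$$W_1(\mu_1(x),f(x))\le\delta\quad\text{for every history }x.$$
Nothing is assumed about its accuracy beyond one step.

The model is **one-lag** if $f(x)=P(x_t)$ for a $W_1$-continuous family $P(u)$, $u\in I$. Its *mean map* $F:I\to I$ sends $u$ to the mean of $P(u)$. Functions on $I$ are extended to $\mathbb R$ by clipping their argument. We write $h(F)\in[0,\infty]$ for the topological entropy of $F$.

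## 3 DEFINING THE COST OF A CERTIFICATE

**Definition 1.** The *additive constant* $A_\tau$ is the least $A$ such that
$$W_1(\mu_j(x),\mu_j(x'))\le A\|x-x'\|_2$$
for all $j\le\tau$ and all histories $x,x'$ of equal length. The *time-shift constant* $S_\tau$ is the least $S$ such that
$$W_1(\mu_j(x;y),\mu_{j+1}(x))\le S\,|y-m(x)|$$
for all $j<\tau$, all histories $x$ and all $y\in\mathbb R$. Either constant is infinite if no finite value works.

These are the constants in Corollaries 4 and 5 of YPRW, the latter for one appended observation, as in their experiments. We require the certificates at every history, including histories that already contain appended observations.

A forecaster is **certified** at horizon $\tau$ if $A_1$ and $S_\tau$ are finite. Its *cost* is then
$$\Gamma_\tau=\min\{A_\tau,\ A_1(1+\tau S_\tau)\}.$$
A lower bound on $\Gamma_\tau$ bounds both expressions.

For guarantees that are not linear in the radius, let $\omega_\tau(\eta)$ be the supremum of $W_1(\mu_j(x;y),\mu_{j+1}(x))$ over $j<\tau$, all $x$, and $|y-m(x)|\le\eta$. Put $\omega(\eta)=\sup_\tau\omega_\tau(\eta)$. Up to strictness of the inequalities, $\omega(\eta)\le\varepsilon$ is $\varepsilon$–$\eta$ time-shift robustness over an unlimited horizon.

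## 4 THEORY AND FRAMEWORKS

All proofs are in Appendix A.

### 4.1 The Exact Trade-off for One-Lag Models

**Theorem 1.** *Let $f$ be a one-lag model with mean map $F$.*

*(i) For every $h'\in(0,h(F))$ there are $\delta>0$ and $\tau_0$ such that, for $\tau\ge\tau_0$, every $\delta$-faithful certified forecaster has $\Gamma_\tau\ge e^{h'\tau}$.*

*(ii) Let $h''>h(F)$, $\delta\in(0,1]$ and $\alpha\in[0,h'']$. For every $\tau$ there is a $\delta$-faithful forecaster with*
$$A_1\le e^{\alpha\tau+O(\sqrt\tau)},\qquad S_\tau\le e^{(h''-\alpha)\tau+O(\sqrt\tau)},\qquad A_\tau\le e^{h''\tau+O(\sqrt\tau)}.$$

*(iii) With $h''$ and $\delta$ as in (ii), for every $\tau$ there is a $\delta$-faithful forecaster with $S_\tau=O(1)$ and $A_\tau\le e^{O(\tau)}$. There is another with $A_1=O(1)$ and $S_\tau=O(e^{h''\tau})$.*

*The implied constants depend only on $f$, $\delta$ and $h''$.*

Call $(\alpha,\beta)\in[0,\infty)^2$ *attainable* if, for all $\delta,\xi>0$ and all sufficiently large $\tau$, some $\delta$-faithful forecaster has $A_1\le e^{(\alpha+\xi)\tau}$ and $S_\tau\le e^{(\beta+\xi)\tau}$.

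**Corollary 2.** *For a one-lag model, $(\alpha,\beta)$ is attainable if and only if $\alpha+\beta\ge h(F)$.*

In particular, the two corollaries of YPRW cannot be merged into one horizon-free guarantee. If $h(F)>0$ and $\delta$ is small, any finite time-shift constant forces $A_\tau$ to be exponential.

The lower bound rests on the following link between the two kinds of robustness. Define the *rollout* of $x$ by $z_1(x)=m(x)$ and $z_{n+1}(x)=m(x;z_1(x),\dots,z_n(x))$.

**Lemma 3.** *Let $A_1<\infty$, and let $x,x'$ have equal length and satisfy $A_1\|x-x'\|_2\le\eta$. Then for $n\le\tau$,*
$$|z_n(x)-z_n(x')|\le\eta+(n-1)\big(\omega_\tau(\eta)+\omega_\tau(0)\big).$$
*If the forecaster is certified, then $z_n$ is $\Gamma_\tau$-Lipschitz on histories of each fixed length.*

**Any two requirements are compatible.** A constant forecaster has both kinds of robustness. Repeating a Lipschitz approximation of $P(x_t)$ at every horizon gives faithfulness and bounded $A_\tau$. Finally, let $r$ round to a fine grid of $I$ with mesh $d$, and predict $m_j=(r\circ F\circ r)^j(x_t)$. An observation at distance less than $d/2$ from $m(x)$ causes no revision, so $S_\tau\le2/d$. Lemma 11 turns these point forecasts into faithful laws.

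**The true process need not be sensitive.** Fix $u\in(0,1/4)$. Let $F(v)=u+(1-2u)(1-|2v-1|)$, and let $P(v)$ be uniform on $[F(v)-u,F(v)+u]$. The true $j$-step laws of this Markov chain have $A_\tau\le1/u$ for all $\tau$, because Markov kernels contract total variation. Yet $h(F)=\log(2-4u)>0$, so Theorem 1(i) applies.

### 4.2 Attaining the Frontier by Self-Watermarking

A small time-shift constant requires the forecaster to keep its earlier plan when an observation roughly confirms it. A finite additive constant prevents it from following one chaotic plan from memory forever.

We reconcile these demands with two states. A *private* state $s_t$ carries the plan, and a *public* state $c_t$ is computed from recent observations alone. The one-step forecast carries a small watermark, namely the gap between the two states' predictions, magnified by a growing gain. An observation that confirms the forecast hands this gap to the public state. Once the two states agree to high precision, the private one can be discarded almost for free.

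Write $[v]_R$ for $v$ clipped to $[-R,R]$.

> **Algorithm 1: Self-watermarking forecaster**
>
> **Input:** a $\Lambda$-Lipschitz map $G:\mathbb R\to I$ with $\Lambda\ge1$; an amplitude $a>0$; a gain $K\ge1$; an integer $N\ge1$.
>
> Set $b=2\Lambda a$ and $p_1=q_1=0$. Time $t$ has *phase* $i=(t-1)\bmod(N+1)$. Put $\kappa_t=K^i$. Put $R_t=aK^{-i-1}$ if $i<N$, and $R_t=0$ if $i=N$.
>
> On observing $x_t$, compute
> $$c_t=x_t-(1-\kappa_t^{-1})[x_t-p_t]_b,\qquad s_t=c_t+[q_t-c_t]_{R_t},$$
> $$p_{t+1}=G(c_t),\qquad q_{t+1}=G(s_t).$$
>
> **Output:** $m_1=p_{t+1}+\kappa_{t+1}(q_{t+1}-p_{t+1})$, and $m_j=G^j(s_t)$ for $j\ge2$.

**Lemma 4.** *Suppose that $\Lambda a\le1/2$, and that $\operatorname{Lip}(G^n)\le B\lambda^n$ for all $n$, where $\lambda\ge1$. The point forecasts of Algorithm 1 satisfy $|m(x)-G(x_t)|\le3\Lambda^2a$, and*
$$A_1\le2K^N\Lambda^{2N+1},\qquad A_\tau\le\max\{A_1,\ B\lambda^\tau\Lambda^{2N}\},$$
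$$S_\tau\le\max\{\Lambda K,\ 2K/a,\ B\lambda^\tau K^{-N}\}.$$

Thus the algorithm moves a factor $K^N$ from the time-shift constant to the one-step additive constant.

### 4.3 Robustness Over an Unlimited Horizon

One might hope to escape Theorem 1 by asking only for an $\varepsilon$–$\eta$ guarantee at a single radius. This works, but $\varepsilon$ can decay only logarithmically with $\eta$.

**Theorem 5.** *Let $f$ be a one-lag model with mean map $F$.*

*(i) For every $h'\in(0,h(F))$ there are $\delta,C>0$ and $D\in(0,1]$ with the following property. Every $\delta$-faithful forecaster with $A_1\le A$, where $A\ge1$, satisfies*
$$\omega(\eta)\ge\frac{(D-\eta)\,h'}{2\,(\log(A/\eta)+C)}\qquad(0<\eta<D).$$
*If $F$ is topologically mixing, $D$ can be any prescribed number in $(0,1)$.*

*(ii) For every $h''>h(F)$ and $\delta\in(0,1]$ there is an $A$ such that, for each small $\eta>0$, some $\delta$-faithful forecaster with $A_1\le A$ satisfies*
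$$\omega(\eta)\le\frac{(1+\delta+o(1))\,h''}{2\log(1/\eta)}\qquad(\eta\to0).$$

For a mixing map of finite entropy, the optimal tolerance is therefore asymptotic to $h(F)/(2\log(1/\eta))$. Here we take $\eta\to0$ first, with $A$ fixed and large enough, and then $\delta\to0$. The optimal forecaster fades linearly from a rollout to a fixed law.

### 4.4 Models With Longer Memory

Call $f$ *$L$-Lipschitz* if $W_1(f(x),f(x'))\le L\|x-x'\|_2$ for histories of equal length. *Mean feedback* is the forecaster
$$\mu_j(x)=f(x;z_1,\dots,z_{j-1}),$$
where each $z_i$ is the mean of $\mu_i(x)$. Future smoothing, with exact expectations, is mean feedback applied to the smoothed model. That model is the law obtained from $f$ after adding independent $\mathcal N(0,\sigma^2)$ noise to each entry following the fixed prefix.

**Theorem 6.**

*(i) For an $L$-Lipschitz model, mean feedback has $A_1\le L$ and $S_\tau\le A_\tau\le L(1+L^2)^{(\tau-1)/2}$. For future smoothing of any model on $I$, these bounds hold with $L=1/(\sigma\sqrt{2\pi})$.*

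*(ii) For every $L>0$ and $0<h'<\frac12\log(1+L^2)$, there are an $L$-Lipschitz model and $\delta>0$ such that, for all large $\tau$, every $\delta$-faithful certified forecaster has $\Gamma_\tau\ge e^{h'\tau}$.*

*(iii) Let $\sigma>0$ and $N=\lceil256\sigma^2\rceil$. There is a model to which future smoothing at level $\sigma$ is $\frac14$-faithful, and for which every $\frac14$-faithful certified forecaster has*
$$\Gamma_\tau\ge\frac{2^{\lfloor\tau/N\rfloor}}{2\sqrt N}\qquad(\tau\ge N).$$

The models in (ii) and (iii) are deterministic and seasonal, with finite context. For $\sigma\ge1$, part (i) bounds the exponent of future smoothing by $1/(4\pi\sigma^2)$. Part (iii) forces an exponent of at least $(\log2)/(257\sigma^2)$ on every method meeting the same fidelity bound. In particular, no fixed noise level makes future smoothing horizon-free.

With longer memory, the cost is no longer governed by chaos.

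**Theorem 7.** *There is a deterministic Lipschitz model with season length $3$ and context length $5$ that has the following properties. Each of its own rollouts eventually coincides with one of three fixed patterns of period $3$. Nevertheless, for $\tau\ge3$, every $\frac1{32}$-faithful certified forecaster has $\Gamma_\tau\ge2^{\lfloor\tau/3\rfloor/2}$.*

## 5 CONCLUSION

Additive robustness and time-shift robustness compete with each other. For one-lag models, their exponents share a budget equal to the topological entropy, and that budget can be divided freely.

Our lower bounds use faithfulness at every history, including the forecaster's own rollouts. They do not cover forecasters that are accurate only on average under a data distribution. Our upper bounds treat one appended observation at a time, and Algorithm 1 uses the time index. The exact frontier for an individual model with longer memory remains open, and Theorem 7 shows that entropy does not determine it.

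## A PROOF OF THEORETICAL RESULTS

### A.1 Preliminary Results on Interval Maps

We use three classical facts about a continuous map $F:I\to I$; see Alsedà et al. (2000, Chapter 4).

- **Horseshoes** (Misiurewicz). If $0<h'<h(F)$, then for arbitrarily large $N$ there are $s\ge e^{h'N}$ nondegenerate closed intervals with disjoint interiors, each of whose images under $F^N$ contains all of them.
- **Laps** (Misiurewicz and Szlenk). Suppose $F$ is piecewise monotone, with constant pieces allowed. Let $c_n$ be the least number of intervals of monotonicity of $F^n$ that cover $I$. Then $\frac1n\log c_n\to h(F)$.
- **Variational principle.** The entropy $h(F)$ is the supremum of the entropies of the ergodic invariant probability measures.

Let $J=[a,b]$. We say that $\Psi:\mathbb R\to\mathbb R$ *folds $J$ $M$ times with margin $\gamma$* if there are points $u_0<\dots<u_M$ in $J$ at which $\Psi$ is alternately at most $a-\gamma$ and at least $b+\gamma$, starting with either.

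**Lemma 8.** *Suppose $\Psi$ folds $J\subset I$ $M$ times with margin $\gamma$. Let $\varphi_k:I\to\mathbb R$ be continuous, with $\varphi_0(\theta)=\theta$ and $|\varphi_{k+1}-\Psi\circ\varphi_k|\le\gamma$. Then for every $k$ there is an interval $\Theta_k\subset I$ of length at most $M^{-k}$ with $\varphi_k(\Theta_k)\supset J$.*

*Proof.* Take $\Theta_0=I$. Given $\Theta_k$, choose $\theta_0,\theta_M\in\Theta_k$ at which $\varphi_k$ equals $u_0$ and $u_M$. By the intermediate value theorem, we can successively choose $\theta_i$ between $\theta_{i-1}$ and $\theta_M$ with $\varphi_k(\theta_i)=u_i$. The sequence $(\theta_i)$ is monotone, and $\varphi_{k+1}(\theta_i)$ is alternately at most $a$ and at least $b$. Let $\Theta_{k+1}$ be the shortest of the $M$ intervals between consecutive $\theta_i$. ∎

**Lemma 9.** *Let $0<h'<h(F)$. There are $\delta,C>0$ and $D\in(0,1]$ with the following property. Let $z_n:I\to\mathbb R$ be continuous, with $z_0(\theta)=\theta$ and $|z_{n+1}-F\circ z_n|\le\delta$. Then for every $r\in(0,1)$ there are $\theta,\theta'\in I$ and $n$ such that*
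$$|\theta-\theta'|\le r,\qquad1\le n\le C+\frac{\log(1/r)}{h'},\qquad|z_n(\theta)-z_n(\theta')|\ge D.$$
*If $F$ is topologically mixing, $D$ can be any prescribed number in $(0,1)$.*

*Proof.* Apply the horseshoe theorem with a rate strictly between $h'$ and $h(F)$. For some large $N$ we obtain intervals $J_1,\dots,J_s$, ordered from left to right, with $M:=s-3\ge e^{h'N}$.

Let $J$ be the convex hull of $J_2\cup\dots\cup J_{s-1}$. For $2\le i\le s-1$, choose a point of $J_i$ that $F^N$ maps to $\min J_1$ if $i$ is even, and to $\max J_s$ if $i$ is odd. These $s-2$ points show that $F^N$ folds $J$ $M$ times with some margin $\gamma>0$.

By uniform continuity, a small enough $\delta$ ensures $|z_{n+N}-F^N\circ z_n|\le\gamma$ for all $n$. Apply Lemma 8 to $\varphi_k=z_{kN}$ with $k=\lceil\log(1/r)/\log M\rceil$. Since $kN\le N+\log(1/r)/h'$, the claim follows with $D=|J|$.

If $F$ is mixing and $D<1$, choose $N'$ such that $F^{N'}(J)$ has diameter greater than $D$. After decreasing $\delta$, the set $z_{kN+N'}(\Theta_k)$ also has diameter greater than $D$. Take $n=kN+N'$. ∎

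**Lemma 10.** *For every $\lambda>e^{h(F)}$ and $\delta>0$ there are $G:I\to I$ and $B\ge1$ such that $\|G-F\|_\infty\le\delta$ and $\operatorname{Lip}(G^n)\le B\lambda^n$ for all $n$.*

*Proof.* **Flattening.** Partition $I$ into intervals on each of which $F$ oscillates by at most $\delta/2$. On a cell $[a,b]$ with $F(a)\le F(b)$, set
$$F_1(u)=\min\Big\{F(b),\ \max_{[a,u]}F\Big\}.$$
On the other cells, exchange min and max. Then $F_1$ is continuous and piecewise monotone, agrees with $F$ at the endpoints of the cells, and is within $\delta/2$ of $F$.

The map $F_1$ is locally constant on the open set $U=\{F_1\ne F\}$. To see this on a cell with $F(a)\le F(b)$, note that at a point $u\in U$ either the running maximum exceeds $F(u)$ or $F(u)>F(b)$. In the first case the running maximum is locally constant. In the second, $F_1=F(b)$ near $u$. The other cells are symmetric. Hence $F_1(U)$ is countable.

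An ergodic $F_1$-invariant measure $\rho$ of positive entropy has no atoms, so
$$\rho(U)\le\rho\big(F_1^{-1}(F_1(U))\big)=\rho(F_1(U))=0.$$
Thus $\rho$ is $F$-invariant with the same entropy. The variational principle gives $h(F_1)\le h(F)$.

**Changing coordinates.** Following Bobok and Roth (2016), put
$$\psi(u)=\sum_{n\ge0}\lambda^{-n}\operatorname{Var}\big(F_1^n|_{[0,u]}\big),$$
where Var denotes total variation. The series converges uniformly because $\operatorname{Var}(F_1^n)\le c_n$. So $\psi$ is continuous and strictly increasing, and we rescale it to map $I$ onto $I$.

For every interval $\Theta$ we have $\operatorname{Var}(F_1^n|_{F_1(\Theta)})\le\operatorname{Var}(F_1^{n+1}|_\Theta)$. Summing over $n$ gives $|\psi(F_1(\Theta))|\le\lambda|\psi(\Theta)|$. Therefore $H=\psi\circ F_1\circ\psi^{-1}$ is $\lambda$-Lipschitz.

**Returning to the original coordinates.** Let $\psi_k$ interpolate $\psi$ linearly on the grid of mesh $1/k$. It is bi-Lipschitz, and $\psi_k\to\psi$ and $\psi_k^{-1}\to\psi^{-1}$ uniformly. For large $k$, the map $G=\psi_k^{-1}\circ H\circ\psi_k$ is within $\delta/2$ of $F_1$. Its iterates satisfy the required bound with $B=\operatorname{Lip}(\psi_k)\operatorname{Lip}(\psi_k^{-1})$. ∎

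### A.2 From Point Forecasts to Probabilistic Forecasts

Fix a one-lag model $P$ and $\delta>0$. Interpolating $P$ by mixtures on a fine grid gives a $W_1$-Lipschitz family $Q$ of laws on $I$ with $W_1(Q(u),P(u))\le\delta/4$. Let $\nu(u,v)$ be $Q(u)$ translated to have mean $v$.

**Lemma 11.** *Suppose point forecasts $m_j$ satisfy $|m_1(x)-F(x_t)|\le\delta/2$. Put $m_0(x)=x_t$ and $\mu_j(x)=\nu(m_{j-1}(x),m_j(x))$. This forecaster is $\delta$-faithful. If $Z$ is any of the constants $A_1,A_\tau,S_\tau$ of the point forecasts, the corresponding constant of $(\mu_j)$ is at most $(1+2\operatorname{Lip}Q)(1+Z)$.*

*Proof.* Translation by $v$ moves a law by $|v|$ in $W_1$. Hence
$$W_1(\nu(u,v),P(u))\le|v-F(u)|+\delta/2,$$
$$W_1(\nu(u,v),\nu(u',v'))\le2\operatorname{Lip}(Q)|u-u'|+|v-v'|.\tag{1}$$
The first inequality gives faithfulness. The second gives the constants, since $|m_0(x)-m_0(x')|\le\|x-x'\|_2$ and $m_0(x;y)-m_1(x)=y-m(x)$. ∎

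### A.3 Proof of Lemma 3

Suppose $y_1,\dots,y_{n-1}$ satisfy $|y_i-m(x';y_{<i})|\le\eta'$ for all $i$. Appending them one at a time revises the forecast for the fixed target time $n-1$ times, so
$$|m(x';y_{<n})-m_n(x')|\le(n-1)\,\omega_\tau(\eta').\tag{2}$$
With $y_i=z_i(x')$ and $\eta'=0$, this gives $|z_n(x')-m_n(x')|\le(n-1)\omega_\tau(0)$.

Now feed the rollout of $x$ to $x'$; that is, take $y_i=z_i(x)$. The histories $(x;y_{<i})$ and $(x';y_{<i})$ are at distance $\|x-x'\|_2$ for every $i$. Therefore
$$|y_i-m(x';y_{<i})|=|m(x;y_{<i})-m(x';y_{<i})|\le\eta\qquad(i\le n).$$
Combining the case $i=n$ with (2) gives $|z_n(x)-m_n(x')|\le\eta+(n-1)\omega_\tau(\eta)$. The first claim follows by the triangle inequality.

For a certified forecaster, $\omega_\tau(\eta)\le S_\tau\eta$ and $\omega_\tau(0)=0$. Taking $\eta=A_1\|x-x'\|_2$ gives $\operatorname{Lip}(z_n)\le A_1(1+\tau S_\tau)$. Moreover $z_n=m_n$, so $\operatorname{Lip}(z_n)\le A_\tau$. ∎

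### A.4 Proof of Lemma 4

**Faithfulness.** We have $|s_t-c_t|\le R_t$ and $\kappa_{t+1}R_t\le a$. Together with $p_1=q_1$, this gives
$$\kappa_t|q_t-p_t|\le\Lambda a\quad\text{for all }t.\tag{3}$$
Since $|c_t-x_t|\le b$, we obtain $|m-G(x_t)|\le\Lambda a+\Lambda b\le3\Lambda^2a$. By (3), all forecasts lie in $[-\frac12,\frac32]$.

**Time shift.** The forecasts made from $x_{1:t-1}$ are $m=p_t+\kappa_t(q_t-p_t)$ and $m_{j+1}=G^j(q_t)$ for $j\ge1$. Let $x_t=m+e$, and let $i$ be the phase of $t$.

If $|e|>a/K$, every revision is at most $2\le(2K/a)|e|$.

Suppose instead that $|e|\le a/K$. By (3), $|x_t-p_t|\le b$. The first clipping is therefore inactive, and
$$c_t=p_t+\frac{x_t-p_t}{\kappa_t}=q_t+K^{-i}e.$$

- If $i<N$, then $|q_t-c_t|\le R_t$, so $s_t=q_t$. For $j\ge2$ the new forecast is $G^j(q_t)$, and there is no revision. The new one-step forecast differs from $G(q_t)=q_{t+1}$ by
$$(\kappa_{t+1}-1)\,|G(q_t)-G(c_t)|\le K^{i+1}\Lambda K^{-i}|e|=\Lambda K|e|.$$
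- If $i=N$, then $s_t=c_t$ and $p_{t+1}=q_{t+1}$. The new forecasts are $G^j(q_t+K^{-N}e)$ for all $j\ge1$. Each revision is at most $B\lambda^jK^{-N}|e|$.

This proves the bound on $S_\tau$.

**Additive perturbations.** The maps $(x_t,p_t)\mapsto c_t$ and $(c_t,q_t)\mapsto s_t$ are nondecreasing in both arguments and commute with adding a common constant. They are therefore $1$-Lipschitz for the maximum norm.

Take two histories of equal length whose entries differ by at most $\eta$, and let $\Delta$ denote differences between the two runs. At phase $0$ we have $c_t=x_t$, so $|\Delta c_t|\le\eta$. At the other phases,
$$|\Delta c_t|\le\max\{\eta,\ \Lambda|\Delta c_{t-1}|\}.$$
Hence $|\Delta c_t|\le\Lambda^N\eta$ for all $t$.

At phase $N$ we have $s_t=c_t$, and at time $1$ we have $\Delta q_1=0$. At all other times,
$$|\Delta s_t|\le\max\{\Lambda^N\eta,\ \Lambda|\Delta s_{t-1}|\}.$$
This recursion runs for at most $N$ consecutive steps, so $|\Delta s_t|\le\Lambda^{2N}\eta$.

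It follows that $|\Delta m_1|\le2K^N\Lambda^{2N+1}\eta$, and that $|\Delta m_j|\le B\lambda^j\Lambda^{2N}\eta$ for $j\ge2$. Since $\|\cdot\|_\infty\le\|\cdot\|_2$, the additive bounds follow. ∎

### A.5 Proof of Theorem 1 and Corollary 2

**(i)** Choose $h_1\in(h',h(F))$, and take $\delta,C,D$ from Lemma 9 for the rate $h_1$. Consider the rollouts $z_n(\theta)$ of the one-entry histories $\theta\in I$. They are continuous in $\theta$ because $A_1<\infty$. Faithfulness gives $|z_{n+1}-F\circ z_n|\le\delta$, with $z_0(\theta)=\theta$.

For $\tau>C$, apply Lemma 9 with $r=e^{-h_1(\tau-C)}$. It produces some $n\le\tau$ with $\operatorname{Lip}(z_n)\ge De^{h_1(\tau-C)}$. By Lemma 3, $\Gamma_\tau\ge e^{h'\tau}$ once $\tau$ is large.

**(ii)** Take $G$ from Lemma 10 with $\lambda=e^{h''}$ and error $\delta/4$. Put $\Lambda=B\lambda$ and $a=\delta/(12\Lambda^2)$. By Lemma 4, Algorithm 1 satisfies $|m(x)-F(x_t)|\le\delta/2$ for every choice of $K$ and $N$. Choose
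$$N=\lceil\sqrt\tau\rceil,\qquad K=e^{\alpha\tau/N}.$$
Then $K^N=e^{\alpha\tau}$, while $K$ and $\Lambda^{2N+1}$ are $e^{O(\sqrt\tau)}$. Lemmas 4 and 11 give the three bounds.

**(iii)** For the first forecaster, take $K=\lambda$ and $N=\tau$ instead. For the second, apply Lemma 11 to $m_j(x)=G^j(x_t)$.

**Corollary 2.** If $\alpha+\beta<h(F)$, apply (i) with $h'$ strictly between them and take $2\xi<h'-\alpha-\beta$. This shows that $(\alpha,\beta)$ is not attainable. If $\alpha+\beta\ge h(F)$, apply (ii) with $h''=h(F)+\xi/2$ and with $\min\{\alpha,h''\}$ in place of $\alpha$. ∎

### A.6 Proof of Theorem 5

**(i)** Apply Lemma 9 to the rollouts of one-entry histories, with $r=\eta/A$. For the resulting $\theta,\theta'$ and $n$, Lemma 3 gives
$$D\le\eta+2n\,\omega(\eta).$$
Substituting the bound on $n$ and renaming $C$ proves the claim.

**(ii)** Take $G$ and $\lambda=e^{h''}$ as in A.5, and put $\nu_j(x)=\nu(G^{j-1}(x_t),G^j(x_t))$. By (1), for some constant $B'$,
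$$W_1(\nu_j(x;y),\nu_{j+1}(x))\le B'\lambda^j|y-G(x_t)|.$$
Each $\nu_j(x)$ is a law on $I$ translated by at most $\delta/2$. So it lies within $W_1$-distance $(1+\delta)/2$ of the point mass $\pi$ at $1/2$.

For an integer $n\ge1$, define
$$\mu_j=w_j\nu_j+(1-w_j)\pi,\qquad w_j=\Big(1-\frac{j-1}{n}\Big)_+.$$
Since $\mu_1=\nu_1$, this forecaster is $\delta$-faithful, its mean is $m(x)=G(x_t)$, and $A_1$ does not depend on $n$.

There is no revision for $j>n$. For $j\le n$ and $|y-m(x)|\le\eta$, convexity of $W_1$ gives
$$\begin{aligned}W_1(\mu_j(x;y),\mu_{j+1}(x))&\le w_{j+1}W_1(\nu_j(x;y),\nu_{j+1}(x))+(w_j-w_{j+1})W_1(\nu_j(x;y),\pi)\\&\le B'\lambda^n\eta+\frac{1+\delta}{2n}.\end{aligned}$$
Take $n=\lfloor(\log(1/\eta)-2\log\log(1/\eta))/h''\rfloor$. The first term is then at most $B'/\log^2(1/\eta)$, and the claim follows. ∎

### A.7 Proof of Theorem 6

**(i)** Appending the respective means to two histories multiplies their squared distance by at most $1+L^2$. This gives the bounds on $A_1$ and $A_\tau$. Since $\mu_{j+1}(x)=\mu_j(x;m(x))$, we also have $S_\tau\le A_\tau$.

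The total variation distance between $\mathcal N(x,\sigma^2\mathrm{Id})$ and $\mathcal N(x',\sigma^2\mathrm{Id})$ is at most $\|x-x'\|_2/(\sigma\sqrt{2\pi})$. Applying $f$ cannot increase this distance, and total variation dominates $W_1$ on $I$. So the smoothed model is Lipschitz with the stated constant.

**(ii)** Put $\rho=\sqrt{1+L^2}$ and $\ell=\rho^{1-N}$, where $N$ will be large. Divide time into consecutive blocks of length $N$. Let $v$ be the observed part of the block containing the latest observation. The model predicts the point
$$\begin{cases}\min\{1,\ L\|v\|_2\}&\text{if $v$ has fewer than $N$ entries},\\ \operatorname{dist}(L\|v\|_2,\ 2\ell\mathbb Z)&\text{if $v$ has $N$ entries}.\end{cases}$$
This model is $L$-Lipschitz and takes values in $I$.

Let $\Psi$ send the first entry of a block to the first entry of the next block under the model's own rollout. If the first entry is $\theta\in[0,\ell]$, then the first $k$ entries have norm $\rho^{k-1}\theta\le1$, and no truncation occurs. Hence
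$$\Psi(\theta)=\operatorname{dist}(L\theta/\ell,\ 2\ell\mathbb Z)\qquad(0\le\theta\le\ell).$$
On this interval, $\Psi$ alternates between $0$ and $\ell$ at the multiples of $\ell^2/L$. It therefore folds $J=[\ell/4,3\ell/4]$ with margin $\ell/4$ a number of times
$$M\ge L\rho^{N-1}/2-2.$$
Fix $N$ so large that $M>e^{h'N}$.

Because the model is Lipschitz, a small enough $\delta$ ensures that the rollouts of a $\delta$-faithful forecaster from one-entry histories satisfy $|z_{(k+1)N}-\Psi\circ z_{kN}|\le\ell/4$. For $\tau\ge N$, Lemmas 8 and 3 give $\Gamma_\tau\ge(\ell/2)M^{\lfloor\tau/N\rfloor}$. This exceeds $e^{h'\tau}$ for large $\tau$.

**(iii)** Let $\Psi(u)=(1-4|u-\frac12|)_+$. It folds $[\frac14,\frac34]$ twice with margin $\frac14$. Use blocks of length $N$. The model predicts $0$ in the first block. In every later block, it predicts each entry as $\Psi$ of the previous block's average.

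Smoothing perturbs that average by a Gaussian of standard deviation $\sigma/\sqrt N$. It therefore moves the prediction by at most $4\sigma/\sqrt N\le\frac14$ in $W_1$.

Now take any $\frac14$-faithful certified forecaster, and start it from $(\theta,\dots,\theta)\in\mathbb R^N$. Let $\varphi_0(\theta)=\theta$, and let $\varphi_k(\theta)$ be the average of the $k$-th block of the rollout. Then $|\varphi_{k+1}-\Psi\circ\varphi_k|\le\frac14$.

For $k=\lfloor\tau/N\rfloor$, Lemma 8 gives $\operatorname{Lip}(\varphi_k)\ge2^{k-1}$, while Lemma 3 gives $\operatorname{Lip}(\varphi_k)\le\sqrt N\,\Gamma_\tau$. ∎

### A.8 Proof of Theorem 7

We rescale $I$ affinely to $[-1,1]$. This leaves $A_\tau$ and $S_\tau$ unchanged, and the fidelity bound becomes $1/16$. View each block of three entries as a point $(\zeta,u)\in\mathbb C\times\mathbb R$. Define
$$E(\zeta)=\min\{2|\zeta|,1\}\,\frac{\zeta^2}{|\zeta|^2},\qquad E(0)=0,$$
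$$H(\zeta,u)=\Big((1-u_+)_+\,E(\zeta),\ \big[2u+3(2|\zeta|-1)_+\big]_1\Big).$$
The model predicts $0$ in the first block. It predicts the entries of each later block as the coordinates of $H$ applied to the previous block. It is Lipschitz and uses the last five observations at most.

**Every orbit of $H$ settles.** After one step, $|\zeta|\le1$ and $|u|\le1$. If $u$ is ever positive, it at least doubles until it equals $1$, and the orbit then reaches the fixed point $(0,1)$.

Suppose instead that $u\le0$ forever. A nonzero $|\zeta|$ would double until it equals $1$, and the next value of $u$ would then be $1$. So $\zeta=0$, and the orbit reaches $(0,0)$ or $(0,-1)$.

**Every faithful rollout has large degree.** Start a faithful certified forecaster from the history $(\zeta_0,u_0)=(\zeta,-1)$. Let $(\zeta_k,u_k)$ be the blocks of its rollout, which are continuous functions of $\zeta$. Put
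$$U_k=\{\zeta\in\mathbb C:\ |\zeta_i|<\tfrac14\text{ for }0\le i\le k\}.$$
On $\overline{U_k}$, induction on $i$ gives
$$u_i\le-\tfrac12\quad\text{and}\quad|\zeta_{i+1}-E(\zeta_i)|\le\tfrac18\qquad(0\le i\le k).\tag{4}$$
If $|\zeta_i|=\frac14$, then (4) gives $|\zeta_{i+1}|\ge\frac38$. So on $\partial U_k$ we must have $|\zeta_k|=\frac14$.

Let $\Sigma$ be the sphere obtained from $\mathbb C$ by collapsing $\{|\zeta|\ge\frac14\}$ to a point $*$, and let $\mathrm{pr}$ be the quotient map. Define $Z_k:\Sigma\to\Sigma$ to be $\mathrm{pr}\circ\zeta_k$ on $U_k$ and $*$ elsewhere. It is continuous, and $Z_0$ is the identity. The map $E$ induces a map $\bar E:\Sigma\to\Sigma$ of degree $2$.

For $t\in[0,1]$, consider the map equal to
$$\mathrm{pr}\big((1-t)E(\zeta_k)+t\,\zeta_{k+1}\big)$$
on $U_k$ and to $*$ elsewhere. By (4), the argument of $\mathrm{pr}$ has modulus at least $\frac38$ on $\partial U_k$. These maps therefore form a homotopy from $\bar E\circ Z_k$ to $Z_{k+1}$. Hence $\deg Z_k=2^k$.

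**Large degree forces a large cost.** Let $k=\lfloor\tau/3\rfloor$. By Lemma 3, both real coordinates of $\zeta_k$ are $\Gamma_\tau$-Lipschitz, so $|\det D\zeta_k|\le\Gamma_\tau^2$ almost everywhere. The degree formula for Lipschitz maps gives
$$2^k\operatorname{area}(U_0)=\int_{U_k}\det D\zeta_k\le\Gamma_\tau^2\operatorname{area}(U_0).$$
Thus $\Gamma_\tau\ge2^{k/2}$. ∎
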